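# Nearly Tight Measurement Bounds for Orthogonal Least Squares on Decaying Sparse Signals under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

**Abstract—** A recent condition of Bosse guarantees that Orthogonal Least Squares (OLS) recovers all $K$-sparse signals whose decay parameter $\cos\Phi$ is at least $c$. Up to logarithmic factors, it costs $K/c^2$ measurements. We determine how far this cost can be reduced among dictionaries with unit norm atoms and Restricted Isometry Constant $\delta_{K+1}<1$. For $K^{-1/2}\le c<1$, let $F=K/c+1/c^4$. Every such dictionary with $N$ atoms needs at least a constant times $\min\{N,F\ln N/\ln K\}$ rows if OLS is to recover all these signals from noise free data without a wrong selection. Conversely, $O(F\ln N)$ random rows suffice. The upper bound follows from a new recovery condition that allows $\delta_{K+1}$ to be of order $\sqrt c$ rather than $c$, provided a low order isometry constant is small.

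**Index Terms—** Compressed sensing, orthogonal least squares (OLS), Restricted Isometry Property (RIP), decaying signals, lower bounds

## I. INTRODUCTION

Sparse recovery consists in finding a vector $x\in\mathbb C^N$ with at most $K$ nonzero entries from the $m$ measurements

$$y=Ax, \tag{1}$$

where the dictionary $A\in\mathbb C^{m\times N}$ has unit norm columns, called atoms. Orthogonal Matching Pursuit (OMP) [1] and Orthogonal Least Squares (OLS) [2] build the support of $x$ one atom at a time. They are commonly analyzed through the Restricted Isometry Constants (RIC) [3]

$$\delta_n=\max_{|W|\le n}\|A_W^HA_W-\mathbf I\|.$$

For $K\ge4$, the optimal condition on $\delta_{K+1}$ for OLS to recover every $K$-sparse signal in $K$ steps is $\delta_{K+1}<1/\sqrt K$ [4]. Weaker conditions suffice when the coefficients decay, as shown for OMP in [5] and, in terms of coherence, for both algorithms in [6]. For OLS, Bosse [7] measures the decay of a signal of support $S$ by

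$$\cos\Phi(x)=\min_{\emptyset\ne\Lambda\subset S}\frac{\|x_\Lambda\|_\infty}{\|x_\Lambda\|_2}\in\left[K^{-1/2},1\right], \tag{2}$$

and proves that all $K$-sparse signals with $\cos\Phi\ge c$ are recovered when

$$\delta_{K+1}<\frac{c-\delta_K}{1-c\,\delta_K}. \tag{3}$$

As a requirement on $\delta_{K+1}$ alone, (3) leaves little room. It holds whenever $\delta_{K+1}<c/2$. On the other hand, every $\lfloor c^{-2}\rfloor$-sparse signal has $\cos\Phi\ge c$, so the counterexamples of [4], padded with orthogonal atoms, fail at $\delta_{K+1}\approx c$. Since a RIC below $c$ forces a redundant dictionary to have of order $K/c^2$ rows [8, Theorem 6.8], one could expect $K/c^2$ to be the price of uniform recovery.

In this paper, we show that among dictionaries with $\delta_{K+1}<1$ the price is instead

$$F=\frac Kc+\frac1{c^4}, \tag{4}$$

up to logarithmic factors and the trivial cap $N$. Our main result is the lower bound (Theorem 2), which holds for every such dictionary, however it is designed. A random dictionary matches it within a factor $O(\ln K)$ (Corollary 1). For instance, when $c=K^{-1/3}$, condition (3) needs about $K^{5/3}$ measurements, whereas about $K^{4/3}$ are necessary and sufficient.

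To our knowledge, (3) is the best published RIP based guarantee for OLS on this class, and no lower bound of order $K/c$ was known. The conditions of [6] require a coherence below $1/K$, hence of order $K^2$ rows when $N\ge2m$. The measurement bounds of [9] also exploit decay, but they concern OMP on one fixed signal. A superlinear lower bound for uniform recovery by OMP is given in [10], for random Fourier dictionaries and without a decay constraint. Our argument starts from the necessary condition of Soussen *et al.* [11]. We combine it with the paving theorem [12] and a variant of the Welch bounds [13].

Section II fixes the notion of recovery. Section III gathers the tools, and Section IV states the lower bound. Section V gives the new sufficient condition, the matching dictionaries and a limiting example.

*Notations:* $a_i$ is the $i$-th atom and $G_{ti}=a_t^Ha_i$. $A_W$ and $x_W$ are restrictions to the index set $W$. For a square matrix $H$, $H_W$ is the principal submatrix. $P_W$ is the orthogonal projection on $\mathrm{span}(A_W)$ and $P_W^\perp=\mathbf I-P_W$. $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Throughout,

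$$2\le K<N,\qquad K^{-1/2}\le c<1,\qquad s=\lfloor c^{-2}\rfloor,$$

so that $1\le s\le K$, $s\ge c^{-2}/2$ and $K\le F\le2K^2$.

## II. THE OLS ALGORITHM AND THE SIGNAL CLASS

OLS starts from $T=\emptyset$. While the residual $P_T^\perp y$ is nonzero, it adds to $T$ an index $i\notin T$ that maximizes the score

$$\frac{|a_i^HP_T^\perp y|}{\|P_T^\perp a_i\|}. \tag{5}$$

If $\delta_{K+1}<1$, any $K+1$ atoms are linearly independent, so the scores are well defined during the first $K$ iterations. We say that OLS *recovers* $x$ if, however ties are broken, it only selects indices in the support of $x$. It then stops within $K$ iterations and returns $x$.

Let $\mathcal X(K,c)$ be the set of nonzero $K$-sparse signals with $\cos\Phi(x)\ge c$. We call $A$ *$(K,c)$-exact* if OLS recovers every signal of $\mathcal X(K,c)$.

For $c=K^{-1/2}$, the class contains all nonzero $K$-sparse signals. In general, it contains those whose sorted magnitudes decrease at least geometrically with rate $(1-c^2)^{-1/2}$ [7].

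## III. BOUNDS ON PROJECTED ATOMS

The first lemma is the necessary condition of [11, Theorem 4], which extends that of [1]. We only add that the signal witnessing a failure can be taken in $\mathcal X(K,c)$.

**Lemma 1.** *Let $A$ be $(K,c)$-exact with $\delta_{K+1}<1$. Let $T$, $U$, $\{j\}$ be disjoint, with $1\le|U|\le s$ and $|T|+|U|\le K$. Write $P_{T\cup U}a_j=A_T\beta_T+A_U\beta_U$. Then*

$$\sum_{i\in U}|\beta_i|\,\|P_T^\perp a_i\|\le\|P_T^\perp a_j\|\le1. \tag{6}$$

*Proof.* See Appendix A. □

To contradict (6), we must turn many small correlations into a large sum of least squares coefficients. The inverse Gram matrix could cancel these contributions. We prevent this with the paving theorem of Marcus, Spielman and Srivastava.

**Theorem 1.** [12, Theorem 6.1] *For every $\varepsilon>0$, there is an integer $R$ with the following property. The index set of any complex Hermitian matrix $E$ with zero diagonal can be partitioned into at most $R$ sets $T$, each satisfying $\|E_T\|\le\varepsilon\|E\|$.*

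**Lemma 2.** *There is an absolute constant $C_0\ge48$ such that the following holds. Let $H$ be a $k\times k$ matrix with $0\preceq H\preceq2\mathbf I$ and diagonal entries in $[39/40,1]$. Let $f,g\in\mathbb C^k$ satisfy $|f_t|\ge\lambda>0$ and $|g_t|\ge\mu>0$ for all $t$. Then there is a nonempty index set $T$ such that*

$$\|H_T-\mathbf I\|\le\frac1{20},\qquad |f_T^HH_T^{-1}g_T|\ge\frac{k\lambda\mu}{C_0}.$$

*Proof.* See Appendix B. □

The number of rows enters through the next two lemmas. They rely on the tensor power argument behind the Welch bounds [13], which is also used in [14]. For an integer $p\ge1$, set

$$d=e\,(1+m/p). \tag{7}$$

**Lemma 3.** *Let $v_1,\dots,v_M$ be unit vectors of $\mathbb C^m$, and let $w_q(t)=\frac1M\sum_i|v_t^Hv_i|^{2q}$. Let $t,i_1,\dots,i_n$ be uniform on $\{1,\dots,M\}$ and let $\xi_1,\dots,\xi_n$ be uniform on the unit circle, all independent. Then*

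$$\mathbb E\frac1{w_1(t)}\le m,\qquad \mathbb E\Big|\sum_{l=1}^n\xi_l\,v_t^Hv_{i_l}\Big|^{2p}\ge\Big(\frac nd\Big)^p. \tag{8}$$

*Proof.* See Appendix B. □

**Lemma 4.** *Let $v_1,\dots,v_M$ be unit vectors of $\mathbb C^m$ with $M\ge6d^p$, and let $\mu>0$. If*

$$\sum_{t:\,|v_t^Hv_j|>\mu}|v_t^Hv_j|^2\le3\quad\text{for every } j,$$

*then $\mu^2\ge1/(2d)$.*

*Proof.* By (8) with $n=1$, we have $d^{-p}\le\mu^{2p}+3/M\le\mu^{2p}+d^{-p}/2$. □

## IV. NECESSARY NUMBER OF MEASUREMENTS

Our main result is the following.

**Theorem 2.** *There is an absolute constant $\gamma>0$ such that, for all $2\le K<N$ and $K^{-1/2}\le c<1$, every $(K,c)$-exact dictionary $A\in\mathbb C^{m\times N}$ with unit norm atoms and $\delta_{K+1}<1$ satisfies*

$$m\ge\gamma\min\left\{N,\ \Big(\frac Kc+\frac1{c^4}\Big)\frac{\ln N}{\ln K}\right\}. \tag{9}$$

*If moreover $\delta_{K+1}<c$, in particular if (3) holds, then*

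$$m\ge\gamma\min\left\{N,\ \frac K{c^2}\,\frac{\ln N}{\ln K}\right\}. \tag{10}$$

*Proof.* See Appendix C. □

Bound (10) is [8, Theorem 6.8] with an additional logarithmic ratio, and we include it for comparison. The two terms of (9) correspond to two ways of failing. We describe them informally, ignoring constants and logarithms.

### A. Nearly flat signals ($c\le K^{-1/3}$)

Here the term $c^{-4}$ dominates. The class contains every $s$-sparse signal, and some wrong atom has correlation at least $1/\sqrt m$ with $s$ other atoms. The first iteration is thus safe only if $s/\sqrt m\lesssim1$. This is the familiar quadratic bottleneck at sparsity $s$.

### B. Decaying signals ($c>K^{-1/3}$)

Here the term $K/c$ dominates, and the failure occurs late. Let $r$ be a sum of about $s$ atoms with suitable phases. Many atoms have correlation at least $\sqrt{s/m}$ with $r$. About $K$ of them also have correlation at least $1/\sqrt m$ with a common wrong atom $a_j$.

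We give these atoms large, rapidly decaying amplitudes, so that OLS correctly selects them first. Each projection changes the correlation between $a_j$ and $r$ by about $\sqrt s/m$ or more, and the atoms can be chosen so that the changes add up. The wrong atom then wins unless $K\sqrt s/m\lesssim1$.

## V. SUFFICIENT CONDITIONS FOR EXACT SUPPORT RECOVERY

In the second mechanism, the selected atoms act only through products of two correlations. Accordingly, $\delta_{K+1}$ enters the next condition only through its square. The proof bounds the isometry constants of the projected dictionary, as in [15], and uses Wielandt's inequality, as in [7], [16].

**Theorem 3.** *Suppose that $\delta_{K+1}<1$ and that, for some integer $h\ge1/c$,*

$$\frac{\delta_{K+1}^2}{2-\delta_{K+1}^2}+\delta_{2h+1}<\big(1-e^{-hc^2/2}\big)\frac c{1+2c}. \tag{11}$$

*Then $A$ is $(K,c)$-exact.*

*Proof.* Write $\delta=\delta_{K+1}$, $\eta=\delta^2/(2-\delta^2)$, $\varepsilon=\delta_{2h+1}$ and $\rho=e^{-hc^2/2}$. Let $x\in\mathcal X(K,c)$ have support $S$. Suppose that OLS has selected $T\subsetneq S$ and that some $j\notin S$ maximizes (5). Set

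$$V=(S\setminus T)\cup\{j\},\qquad z=x_V,\qquad H=A_V^HP_T^\perp A_V .$$

The score of $i\in V$ is $|(Hz)_i|/\sqrt{H_{ii}}$.

The Gram matrix of $S\cup\{j\}$ has its spectrum in $[1-\delta,1+\delta]$. Wielandt's inequality [17] then gives $|(Av)^HAv'|\le\delta\|Av\|\|Av'\|$ for orthogonal vectors $v,v'$ supported on this set. Hence $\|P_TA_Vv\|\le\delta\|A_Vv\|$ for all $v\in\mathbb C^V$. For $W\subset V$ with $|W|\le2h+1$, the spectrum of $H_W$ therefore lies in

$$[\alpha,\omega]=[(1-\delta^2)(1-\varepsilon),\,1+\varepsilon].$$

Writing $2H/(\alpha+\omega)=\mathbf I+E$, we get

$$\|E_W\|\le\chi:=\frac{\omega-\alpha}{\omega+\alpha}=\frac{\eta+\varepsilon}{1+\eta\varepsilon}<(1-\rho)\frac c{1+2c}. \tag{12}$$

By (2), removing the $l$ largest entries of $z$ leaves an energy of at most $(1-c^2)^l\|z\|^2$. Split $S\setminus T$ into blocks $B_0,B_1,\dots$ of $h$ indices by decreasing magnitude, the last block being possibly shorter. Then $\|z_{B_l}\|\le\rho^l\|z\|$. Applying (12) to each set $B_0\cup B_l\cup\{j\}$ and summing gives

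$$\|(Ez)_{B_0\cup\{j\}}\|\le\frac{\chi\|z\|}{1-\rho}. \tag{13}$$

Let $n=\lceil1/c\rceil\le h$. Let $\Lambda\subset B_0$ index the $n$ largest entries, or all of $S\setminus T$ if there are fewer. By Bernoulli's inequality,

$$\frac{\|z_\Lambda\|^2}{\|z\|^2}\ge1-(1-c^2)^n\ge\frac{nc^2}{1+(n-1)c^2}\ge\frac{nc^2}{1+c}. \tag{14}$$

Since $z_j=0$ and $j$ has the largest score, every $i\in\Lambda$ satisfies

$$|z_i+(Ez)_i|\le\sqrt\kappa\,|(Ez)_j|,\qquad\kappa=\frac{1+\chi}{1-\chi}\le\frac{1+3c}{1+c}.$$

By the Cauchy–Schwarz inequality and (13),

$$\|z_\Lambda\|\le\sqrt{n\kappa}\,|(Ez)_j|+\|(Ez)_\Lambda\|\le\sqrt{n\kappa+1}\,\frac{\chi\|z\|}{1-\rho}.$$

Together with (14) and $1/n\le c$, this yields

$$c^2(1-\rho)^2\le(1+c)(\kappa+c)\chi^2\le(1+2c)^2\chi^2,$$

which contradicts (12). □

### A. Case of random dictionaries

Let $m^*(N,K,c)$ be the least number of rows of a $(K,c)$-exact dictionary with $N$ unit norm atoms and $\delta_{K+1}<1$.

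**Corollary 1.** *There is an absolute constant $C$ such that, if $m\ge CF\ln N$, a matrix with independent equiprobable entries $\pm1/\sqrt m$ is $(K,c)$-exact and has $\delta_{K+1}<1$, with probability at least $1-2/N$. Consequently,*

$$\gamma\min\Big\{N,\frac{F\ln N}{\ln K}\Big\}\le m^*(N,K,c)\le\min\{N,\lceil CF\ln N\rceil\}. \tag{15}$$

*Proof.* By [8, Theorem 9.2], for $\tau\in(0,1)$ such a matrix has $\delta_n\le\tau$ with probability at least $1-1/N$ once $m\ge C'\tau^{-2}n\ln N$, where $C'$ is absolute.

Take $h=\lceil2/c^2\rceil$. Then $2h+1\le7/c^2$, and the right-hand side of (11) exceeds $c/5$. It is therefore enough that $\delta_{K+1}\le\sqrt{c/10}$ and $\delta_{2h+1}\le c/10$. These two requirements cost $O(Kc^{-1}\ln N)$ and $O(c^{-4}\ln N)$ rows, respectively.

The identity matrix gives $m^*\le N$, and the lower bound is (9). □

Comparing (10) with (15), and for $N$ large enough that the caps are inactive, the number of measurements needed by (3) can be divided by $\min\{1/c,\,Kc^2\}$ and by no more, up to a factor $O(\ln K)$.

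### B. Case of incoherent dictionaries

A dictionary of coherence $\mu=\max_{t\ne i}|G_{ti}|$ has $\delta_{2h+1}\le2h\mu$. Fix $\bar\delta$ with

$$\bar\delta^{\,2}<\frac{2c}{1+3c}. \tag{16}$$

Taking $h$ large in (11) shows that a dictionary with $\delta_{K+1}\le\bar\delta$ is $(K,c)$-exact as soon as its coherence is below a level that depends on $c$ and $\bar\delta$, but not on $K$. The following example shows that (16) is sharp to first order in $c$.

**Example.** Assume $2\le s<K$. Partition $K+1$ indices into $T$, $U$ and $\{j\}$, with $|U|=s$. With $\mathbf 1_W$ the indicator vector of $W$, set

$$v=\frac{\mathbf 1_T}{\sqrt{K-s}},\qquad w=\frac1{\sqrt2}\Big(\frac{\mathbf 1_U}{\sqrt s}-\mathbf 1_{\{j\}}\Big),\qquad\delta^2=\frac2{1+\sqrt s},$$

and choose $A$ such that $A^HA=\mathbf I+\delta(vw^H+wv^H)$. The atoms have unit norm and $\delta_{K+1}=\delta<1$. The coherence is $\delta/\sqrt{2(K-s)}$, which tends to zero as $K$ grows.

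After $T$ is projected out, the Gram matrix of $U\cup\{j\}$ is $\mathbf I-\delta^2ww^H$. Hence

$$\beta_U=\frac{\delta^2}{2-\delta^2}\frac{\mathbf 1_U}{\sqrt s}=\frac{\mathbf 1_U}s,\qquad\|P_T^\perp a_i\|^2=1-\frac{\delta^2}{2s}>1-\frac{\delta^2}2=\|P_T^\perp a_j\|^2\quad(i\in U).$$

Thus (6) fails and $A$ is not $(K,c)$-exact. In the limit of vanishing coherence, the critical value of $\delta_{K+1}^2$ for a guarantee valid for all $K$ lies between $2c/(1+3c)$ and $2/(1+\sqrt s)$. Both equal $2c+O(c^2)$.

## VI. CONCLUSION

Among dictionaries with unit norm atoms and $\delta_{K+1}<1$, we have determined within a factor $O(\ln K)$ how many measurements OLS needs to recover all $K$-sparse signals with $\cos\Phi\ge c$. This number is governed by $K/c+1/c^4$, with a change of regime at $c=K^{-1/3}$.

We do not close the factor $\ln K$. We also leave open whether the lower bound holds without the assumption $\delta_{K+1}<1$, or for the smaller class of geometrically decaying signals.

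## APPENDIX A: PROOF OF LEMMA 1

Let $b_i=P_T^\perp a_i$ and $B=P_T^\perp A_U$, so that $\beta_U=(B^HB)^{-1}B^Hb_j$. Choose $v\in\mathbb C^U$ with $|v_i|=\|b_i\|$ and $\bar\beta_iv_i\ge0$. Let $z=(B^HB)^{-1}v\ne0$, extended by zero outside $U$. For the residual $Bz$, every $i\in U$ has score $1$, whereas $j$ has score

$$\frac{|\beta_U^Hv|}{\|b_j\|}=\frac{\sum_{i\in U}|\beta_i|\|b_i\|}{\|b_j\|}.$$

Write $T=\{t_1,\dots,t_k\}$ and consider $x=z+\sum_{l=1}^kL^l\mathbf 1_{\{t_l\}}$ for large $L$. In (2), the ratio is at least $s^{-1/2}\ge c$ when $\Lambda\subset U$. When $\Lambda$ meets $T$, it tends to $1$ as $L\to\infty$. Hence $x\in\mathcal X(K,c)$ for large $L$.

Suppose that OLS has selected $T'=\{t_{l+1},\dots,t_k\}$, with $1\le l\le k$. The residual divided by $L^l$ tends to $P_{T'}^\perp a_{t_l}$. By linear independence, no other projected atom is parallel to this vector. So $t_l$ is the unique maximizer of (5) for large $L$.

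By induction, OLS selects $T$ and reaches the residual $Bz$. If (6) fails, then $j$ outscores every index of $U$, and the next selection is wrong. □

## APPENDIX B: PROOFS OF LEMMAS 2 AND 3

### A. Proof of Lemma 2

For integers $\nu,\nu'\ge0$, consider the class of indices $t$ such that

$$2^\nu\lambda\le|f_t|<2^{\nu+1}\lambda,\qquad2^{\nu'}\mu\le|g_t|<2^{\nu'+1}\mu.$$

Since $\sum_{\nu,\nu'}2^{-\nu-\nu'}=4$, some class has at least $k2^{-\nu-\nu'}/4$ elements. Fix it, and set $\lambda'=2^\nu\lambda$ and $\mu'=2^{\nu'}\mu$.

The off-diagonal part of $H$ has norm at most $2$. Theorem 1 with $\varepsilon=1/80$ splits the class into at most $R$ sets, on each of which $\|H_T-\mathbf I\|\le1/40+1/40$. Split each set further according to which of three arcs of length $2\pi/3$ contains the argument of $\bar f_tg_t$. The largest resulting set $T$ satisfies $|T|\lambda'\mu'\ge k\lambda\mu/(12R)$.

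The arc condition gives $|f_T^Hg_T|\ge|T|\lambda'\mu'/2$. Moreover, $\|H_T^{-1}-\mathbf I\|\le1/19$ and $\|f_T\|\|g_T\|\le4|T|\lambda'\mu'$. Therefore

$$|f_T^HH_T^{-1}g_T|\ge\Big(\frac12-\frac4{19}\Big)|T|\lambda'\mu'\ge\frac{k\lambda\mu}{48R},$$

and we take $C_0=48R$. □

### B. Proof of Lemma 3

Let $0\le q\le p$, with $w_0=1$. Set $u_i=v_i^{\otimes q}$ and $\Sigma=\frac1M\sum_iu_iu_i^H$, so that $w_q(t)=u_t^H\Sigma u_t$. Each $u_t$ is a unit vector in the range of $\Sigma$. The Cauchy–Schwarz inequality gives $1\le w_q(t)\,u_t^H\Sigma^\dagger u_t$, where $\Sigma^\dagger$ is the pseudoinverse. Averaging over $t$, and using that the $u_i$ are symmetric tensors,

$$\mathbb E\frac1{w_q(t)}\le\operatorname{rank}\Sigma\le\binom{m+q-1}q\le\frac{(m+p)^q}{q!}.$$

For $q=1$ the binomial coefficient is $m$, which proves the first claim.

If $q_1+\dots+q_n=p$, two applications of Jensen's inequality give

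$$\mathbb E\prod_lw_{q_l}(t)\ge\exp\Big(\sum_l\mathbb E\ln w_{q_l}(t)\Big)\ge\frac{\prod_lq_l!}{(m+p)^p}.$$

Averaging successively over the phases, the indices $i_l$ and $t$, the moment in (8) equals

$$\sum_{q_1+\dots+q_n=p}\Big(\frac{p!}{\prod_lq_l!}\Big)^2\,\mathbb E\prod_lw_{q_l}(t)\ \ge\ \frac{p!\,n^p}{(m+p)^p}.$$

We conclude with $p!\ge(p/e)^p$. □

## APPENDIX C: PROOF OF THEOREM 2

We repeatedly use the following consequence of the RIP, obtained by bounding one column of $A_{W\cup\{j\}}^HA_{W\cup\{j\}}-\mathbf I$:

$$\sum_{t\in W}|G_{tj}|^2\le\delta_{K+1}^2<1\qquad(j\notin W,\ |W|\le K). \tag{17}$$

Bounded values of $K$ are treated in Part D, so assume $K\ge5$. Set

$$p=\max\Big\{1,\Big\lfloor\frac{\ln N}{6\ln K}\Big\rfloor\Big\}\ge\frac{\ln N}{12\ln K},$$

and define $d$ by (7). Note that $d\le6m$, and that $N\ge K^{6p}$ if $p\ge2$.

If $N<10^5m$, both claims hold with $\gamma\le10^{-5}$, so assume $N\ge10^5m$. We will show that $d$ is at least an absolute constant times $F$, and at least an absolute constant times $K/c^2$ when $\delta_{K+1}<c$. Both quantities are at most $2K^2$, so we may assume $d\le K^2$. Then $N\ge6d^p$, whether $p=1$ or $p\ge2$.

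### A. Each atom has few large correlations

By (17), for each $j$, fewer than $K$ indices $t\ne j$ have $|G_{tj}|>K^{-1/2}$. Together with $t=j$, they carry an energy $\sum|G_{tj}|^2$ below $2$. Lemma 4 gives

$$d\ge K/2. \tag{18}$$

If $\delta_{K+1}<c$, the same argument with threshold $c/\sqrt K$ gives $d\ge K/(2c^2)$, as needed for (10).

Let $\mu_0=2C_0/s$. Call $t$ and $j$ *neighbors* if $t=j$ or $|G_{tj}|\ge\mu_0$. Every $j$ has at most $s$ neighbors. Otherwise, apply Lemma 2 to the Gram matrix of $s$ neighbors other than $j$, with $f_t=1$ and $g_t=G_{tj}$. This gives a set $U$ with $|U|\le s$ and

$$\|(A_U^HA_U)^{-1}A_U^Ha_j\|_1\ge s\mu_0/C_0=2,$$

contradicting Lemma 1 with $T=\emptyset$. By (17), Lemma 4 now applies with $\mu=\mu_0$, and

$$d\ge\frac{s^2}{8C_0^2}. \tag{19}$$

It remains to bound $d$ from below by a multiple of $K\sqrt s$. If $s<C_0^2$, this follows from (18). Otherwise, set $n=\lfloor s/C_0^2\rfloor\ge s/(2C_0^2)$. From $C_0\ge48$ and (19),

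$$n\mu_0\le\frac1{10},\qquad n+1\le\frac K4,\qquad\frac{ns}N\le\frac{8d}N\le\frac1{1024}. \tag{20}$$

We will prove that

$$d\ge\frac{K\sqrt n}{192\,C_0}. \tag{21}$$

For this we may assume $d\le Kn/4$.

### B. Choice of the last atoms

Let $\lambda^2=n/(32d)$. We claim that there are disjoint sets $U$ and $J$, and a vector $r=A_U\xi$ with $|\xi_i|=1$ for $i\in U$, such that:

1. $1\le|U|\le n$ and $|J|\ge6d^p$;
2. no $i\in U$ has a neighbor in $U\cup J$ other than itself;
3. $|a_t^Hr|\ge\lambda$ for every $t\in J$.

Draw $t,i_1,\dots,i_n$ and $\xi_1,\dots,\xi_n$ as in Lemma 3, applied to all the atoms.

*Case $p\ge2$.* Let $Y=\sum_l\xi_lG_{ti_l}$. Since $|Y|\le n$, (8) implies

$$\Pr\Big(|Y|^2\ge\frac n{2d}\Big)\ge\frac12(nd)^{-p}\ge\frac12K^{-3p}.$$

The probability that two of the $n+1$ indices are neighbors is at most $n^2s/N\le K^{3-6p}\le K^{-3p}/4$. Hence, for some fixed values of the $i_l$ and $\xi_l$, at least $NK^{-3p}/4\ge6K^{2p}\ge6d^p$ values of $t$ give $|Y|\ge\lambda$ with no two indices neighbors. These values form $J$, and we take $U=\{i_1,\dots,i_n\}$.

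*Case $p=1$.* Here $m\le d\le Kn/4$. Set

$$Z_{ti}=\min\{|G_{ti}|^2,1/K\},\qquad\zeta_t=\frac1N\sum_iZ_{ti}.$$

As in Part A, the truncated entries carry an energy below $2$, so $\zeta_t\ge w_1(t)-2/N$. By (8) and Markov's inequality, at least half of the indices $t$ have $w_1(t)\ge1/(2m)$. Fix such a $t$. Then $\zeta_t\ge1/(4m)$ and $n\zeta_t\ge1/K$.

Let $\mathcal L$ be the set of $l$ such that $i_l$ is not a neighbor of any $i_{l'}$ with $l'\ne l$. By (20), $\Pr(l\in\mathcal L\mid i_l)\ge1/2$. The variable $X=\sum_{l\in\mathcal L}Z_{ti_l}$ thus satisfies

$$\mathbb EX\ge n\zeta_t/2,\qquad\mathbb EX^2\le(n\zeta_t)^2+n\zeta_t/K\le2(n\zeta_t)^2.$$

The Paley–Zygmund inequality, $\Pr(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$, shows that $X\ge n/(16m)$ with probability at least $1/32$.

Given the indices, $Y=\sum_{l\in\mathcal L}\xi_lG_{ti_l}$ satisfies $\mathbb E_\xi|Y|^2\ge X$ and $\mathbb E_\xi|Y|^4\le2(\mathbb E_\xi|Y|^2)^2$. By the same inequality, $|Y|^2\ge X/2$ with conditional probability at least $1/8$.

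For uniform $t$, we therefore have $|Y|\ge\lambda$ with probability at least $1/512$. By (20), $t$ is a neighbor of some $i_l$ with probability at most $1/1024$. For some fixed values of the $i_l$ and $\xi_l$, at least $N/1024\ge6d$ values of $t$ thus give $|Y|\ge\lambda$ and are neighbors of no $i_l$. They form $J$. We take $U=\{i_l:l\in\mathcal L\}$, which is nonempty because $Y\ne0$. The claim is proved.

### C. Choice of the first atoms and of the wrong atom

By property 2 and (20), $\sum_{i\in U\setminus\{t\}}|G_{ti}|\le1/10$ for all $t\in U\cup J$. Hence $A_U^HA_U\succeq\frac9{10}\mathbf I$, and

$$|a_i^Hr|\le\frac{11}{10}\quad(i\in U),\qquad|a_t^Hr|\le\frac1{10},\quad\|P_Ua_t\|^2\le\frac1{90}\quad(t\in J). \tag{22}$$

For $t\in J$, let $b_t=P_U^\perp a_t$. The Gram matrix of at most $K$ of these vectors is dominated by that of the corresponding atoms, hence by $2\mathbf I$. Its diagonal entries lie in $[39/40,1]$.

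Set $\mu_1=12C_0/(K\lambda)$. We claim that, for each $j\in J$, fewer than $K$ indices $t\in J\setminus\{j\}$ satisfy $|b_t^Hb_j|\ge\mu_1$. Suppose instead that $W$ is a set of $K$ such indices.

We first thin $W$, so that projecting it out will not shrink the atoms of $U$ too much. Consider the polytope of vectors $\theta\in[0,1]^W$ with

$$\sum_{t\in W}\theta_t=\frac K2,\qquad\sum_{t\in W}\theta_t|G_{ti}|^2=\frac12\sum_{t\in W}|G_{ti}|^2\quad(i\in U).$$

It contains the constant vector $1/2$ and has at most $n+1$ equality constraints. It therefore has a vertex with at most $n+1$ coordinates outside $\{0,1\}$. Let $W'$ be the set of coordinates of this vertex equal to $1$. By (17) and (20),

$$\frac K4\le|W'|\le\frac K2,\qquad\|A_{W'}^Ha_i\|^2\le\frac12\quad(i\in U). \tag{23}$$

Apply Lemma 2 on $W'$, with $H=(b_t^Hb_{t'})_{t,t'}$, $f_t=a_t^Hr$ and $g_t=b_t^Hb_j$. We obtain $T\subset W'$ with $H_T\succeq\frac{19}{20}\mathbf I$ and

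$$|f_T^HH_T^{-1}g_T|\ge\frac{K\lambda\mu_1}{4C_0}=3. \tag{24}$$

Since $A_T^HA_T\succeq H_T$, (23) gives $\|P_Ta_i\|^2\le10/19$ for $i\in U$. Thus $\|P_T^\perp a_i\|\ge1/2$. We also have $|U|\le s$ and $|T|+|U|\le K$. Writing

$$P_{T\cup U}a_j=A_T\beta_T+A_U\beta_U, \tag{25}$$

Lemma 1 yields $\|\beta_U\|_1\le2$.

Eliminating $\beta_U$ from the normal equations gives $\beta_T=H_T^{-1}g_T$. Take the inner product of (25) with $r\in\mathrm{span}(A_U)$ and use (22):

$$|f_T^HH_T^{-1}g_T|=|r^Ha_j-r^HA_U\beta_U|\le\frac1{10}+\frac{22}{10}<3.$$

This contradicts (24) and proves the claim.

Now let $v_t=b_t/\|b_t\|$ for $t\in J$. If $|v_t^Hv_j|>2\mu_1$, then $|b_t^Hb_j|\ge\mu_1$. For each $j$, there are thus at most $K$ such indices $t$, counting $j$ itself. They contribute at most $2\cdot40/39<3$ to $\sum_t|v_t^Hv_j|^2$. Since $|J|\ge6d^p$, Lemma 4 gives

$$\frac1{2d}\le4\mu_1^2=\frac{4\cdot144\cdot32\,C_0^2\,d}{K^2n},$$

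which is (21).

### D. End of the proof

By (18), (19) and (21), we have $d\ge\gamma_1F$ for an absolute constant $\gamma_1>0$. Let $K_0=\max\{5,2e/\gamma_1\}$. If $K\ge K_0$, then $F\ge K$ and (7) give

$$m=p\Big(\frac de-1\Big)\ge\frac{\gamma_1pF}{2e}\ge\frac{\gamma_1}{24e}\,F\,\frac{\ln N}{\ln K}.$$

This is (9). Bound (10) follows in the same way from $d\ge K/(2c^2)$, since we may take $\gamma_1\le1/2$.

If $2\le K<K_0$, it suffices to show that $m$ is at least a constant times $\ln N$. Two atoms in a common ball of radius $1/4$ have correlation at least $7/8$. By (17), such a ball contains at most two atoms. The unit sphere of $\mathbb C^m$ is covered by $9^{2m}$ such balls, so $N\le2\cdot81^m$. Decreasing $\gamma$ completes the proof. □

## REFERENCES

[1] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

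[2] S. Chen, S. A. Billings, and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *Int. J. Control*, vol. 50, no. 5, pp. 1873–1896, 1989.

[3] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[4] J. Kim, J. Wang, and B. Shim, "Optimal restricted isometry condition of normalized sampling matrices for exact sparse recovery with orthogonal least squares," *IEEE Trans. Signal Process.*, vol. 69, pp. 1521–1536, 2021.

[5] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[6] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, pp. 459–470, 2016.

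[7] J. Bosse, "A signal dependent analysis of orthogonal least squares based on the restricted isometry property," *IEEE Trans. Signal Process.*, vol. 71, pp. 1574–1585, 2023.

[8] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Springer, 2013.

[9] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," *IEEE Trans. Signal Process.*, vol. 68, 2020, arXiv:2008.05071.

[10] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, no. 2, pp. 197–215, 2008.

[11] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inf. Theory*, vol. 59, no. 5, pp. 3158–3174, 2013.

[12] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, no. 1, pp. 327–350, 2015.

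[13] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[14] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, pp. 3–15, 2009.

[15] C. Herzet, C. Soussen, J. Idier, and R. Gribonval, "Exact recovery conditions for sparse representations with partial support information," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013, arXiv:1305.4008.

[16] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5702–5715, 2014.

[17] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
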